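\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1:}}

\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bx}{{\bf x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}^\ast}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vstar}{V^\ast}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Vtilde}{\widetilde{V}}
\newcommand{\E}[2]{\mathrm{E}_{#1}\!\left[#2\right]}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}

\title{Max-Norm and Horizon-Free Error Bounds for\\
Approximate Linear Programming in Hybrid Factored MDPs}
\author{Claude}
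\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid approximate linear programming (HALP) fits a linear value function to a factored Markov decision process with discrete and continuous variables. Its standard guarantee controls only the average error, and exceeds the best error available in the basis by a factor proportional to the horizon. We prove stronger guarantees for the same linear program. If the basis is local and every state variable receives some noise, the error of HALP is a constant offset plus a term that is within a fixed multiple of the best error in every state. The multiple stays bounded as the number of variables and the horizon grow, and no mixing or weak coupling is assumed. Consequently, the classical bound holds in the max-norm, up to a factor that tends to one with the horizon. Without noise, it still holds in the max-norm up to a dimension-free factor when the state relevance density is uniform. We also determine the exact ratio within which HALP minimizes the span of the Bellman residual, and show that improving this ratio takes exponentially many calls to a separation oracle.
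\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many control problems are described by a large number of discrete and continuous quantities, each of which interacts with a few others. Hybrid factored Markov decision processes (MDPs) represent such problems compactly, but their optimal value functions usually have to be approximated. Kveton, Hauskrecht, and Guestrin (2006) introduced hybrid approximate linear programming (HALP) for this purpose. Their main guarantee extends a theorem of de Farias and Van Roy (2003). Suppose that the basis functions can approximate the optimal value function $\Vstar$ within $\eps$ in the max-norm. Then the \emph{average} error of the HALP solution $\Vtilde$ is at most $2\eps/(1-\gamma)$, where $\gamma$ is the discount factor. The full theorem also permits reweighting by a Lyapunov function.

This guarantee has two weaknesses. An average over a high-dimensional space says little about an individual state, and a policy may spend all of its time in states that the average ignores. In addition, the factor $1/(1-\gamma)$ is large in long-horizon problems. The proof of the guarantee does not use the factored structure of the model. We show that this structure removes both weaknesses.

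Our bounds depend on one number $C$, which compares the maximum of a nonnegative function in the span of the basis with its mean. The results are as follows. First, in every state:
\begin{align*}
  |\Vtilde(\bx) - \Vstar(\bx) - c| \leq (2C+1)\,\eps
\end{align*}
for a single offset $c$, which has no effect on the greedy policy. Moreover, the Lyapunov bound of Kveton et al.\ holds in the max-norm at the price of a factor $1 + 3C(1-\gamma)$ (Section~\ref{sec:bounds}). Second, for local bases and noisy transitions, $C$ stays bounded as the number of variables and the horizon grow (Section~\ref{sec:peak}). Third, the same ideas yield an a priori grid resolution for discretizing the constraints (Section~\ref{sec:grid}). Finally, HALP minimizes the span of the Bellman residual within the factor $C$. This factor is exact, and no oracle algorithm with subexponentially many queries improves it (Section~\ref{sec:lower}).

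All proofs are collected in Appendix~\ref{sec:proofs}. Capital letters denote variables, small letters denote their values, and bold letters denote vectors. Inequalities between functions hold pointwise. We write $\spn(f) = \max f - \min f$ for the \emph{span seminorm}, so that $\spn(f)/2$ is the max-norm distance from $f$ to the constants.

\section{Hybrid Factored MDPs}
\label{sec:HMDPs}

We first recall the model and the linear program. Then we review what is known about the quality of its solutions.

\subsection{Transition and Reward Models}

A \emph{hybrid factored MDP (HMDP)} has state variables $X_1, \dots, X_n$ and finitely many action variables. Each variable ranges over a finite set or over $[0,1]$. Given a state $\bx$ and an action $\ba$, the next values $X_1', \dots, X_n'$ are drawn independently from distributions $P_j(\cdot \mid \bx, \ba)$, whose product is $P(\cdot \mid \bx, \ba)$. Kveton et al.\ (2006) use mixtures of beta distributions for continuous variables. We allow arbitrary distributions, including point masses. The reward satisfies $0 \leq R(\bx, \ba) \leq R_{\max}$, and $\gamma \in (0,1)$.

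We write $P_\ba f(\bx) = \E{P(\bx' \mid \bx, \ba)}{f(\bx')}$. The Bellman operator is:
\begin{align*}
  \T V(\bx) = \max_\ba \left[R(\bx, \ba) + \gamma P_\ba V(\bx)\right],
\end{align*}
and $\Vstar$ is its fixed point. A policy is \emph{greedy} for $V$ if it selects a maximizing action in every state. We assume that $R$ and the basis functions are continuous and that $P$ is weakly continuous in $(\bx, \ba)$. Then $\Vstar$ is continuous and measurable greedy policies exist.

\begin{example}[Hauskrecht \& Kveton, 2004]
\label{ex:admin}
An administrator maintains a ring of $n$ computers and may reboot one of them per step. The condition of computer $j$ is $x_j \in [0,1]$. Its next condition follows a beta distribution with parameters $(20, 2)$ after a reboot, and with parameters:
\begin{align*}
  \alpha = 2 + 13 x_j - 5 x_j x_{j-1}, \qquad
  \beta = 10 - 2 x_j - 6 x_j x_{j-1}
\end{align*}
otherwise. The reward is $2x_1^2 + \sum_{j \geq 2} x_j^2$. Kveton et al.\ (2006) solve this problem with the basis functions $1$, $x_j$, and $x_{j-1} x_j$.
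\end{example}

\subsection{Hybrid Approximate Linear Programming}

Let $\cH$ be the span of finitely many basis functions, one of which is the constant $1$. Let $\psi$ be a probability distribution over states, called the \emph{state relevance density}. Following Schweitzer and Seidmann (1985), HALP solves:
\begin{align}
  \textrm{minimize}_{V \in \cH} \quad \E{\psi}{V}
  \qquad \textrm{subject to:} \quad V \geq \T V.
  \label{eq:HALP}
\end{align}
There is one linear constraint for each state-action pair, and practical solvers enforce only some of them. The next definition lets us treat exact and relaxed solutions together.

\begin{definition}
\label{def:delta}
Let $\delta \geq 0$. A function $\Vhat \in \cH$ is a \emph{$\delta$-solution} if $\Vhat \geq \T \Vhat - \delta$, and $\mathrm{E}_\psi[\Vhat] \leq \E{\psi}{V}$ for every $V$ that is feasible in (\ref{eq:HALP}).
\end{definition}

\noindent The $0$-solutions are the optimal solutions $\Vtilde$ of (\ref{eq:HALP}). Dropping constraints cannot increase the optimal value. Hence, the optimal $\delta$-infeasible solutions of relaxed formulations studied by Kveton et al.\ are $\delta$-solutions.

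We measure the quality of the basis by:
\begin{align*}
  \eps = \min_{V \in \cH} \maxnorm{\Vstar - V}
  \qquad \textrm{and} \qquad
  \sigma = \inf_{V \in \cH} \spn(V - \T V).
\end{align*}
Since $\T$ is a $\gamma$-contraction, $\sigma \leq 2(1+\gamma)\eps$. A \emph{Lyapunov function} is a positive $L \in \cH$ such that $\gamma P_\ba L \leq \kappa L$ for all actions and some $\kappa < 1$. For such a function, we define:
\begin{align}
  B_L = \frac{2\,\E{\psi}{L}}{1-\kappa}\,
  \min_{V \in \cH} \maxnorm{(\Vstar - V)/L}.
  \label{eq:BL}
\end{align}
The choice $L \equiv 1$ and $\kappa = \gamma$ gives $B_1 = 2\eps/(1-\gamma)$.

\subsection{Existing Bounds}

Our starting point is the following result, which combines Theorems 3 and 6 of Kveton et al.

\begin{theorem}[Kveton et al., 2006]
\label{thm:old}
Let $L$ be a Lyapunov function, and let $\Vhat$ be an optimal solution to (\ref{eq:HALP}) with all or some of its constraints, such that $\Vhat \geq \T\Vhat - \delta$. Then:
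\begin{align*}
  \mathrm{E}_\psi |\Vstar - \Vhat| \leq B_L + \frac{2\delta}{1-\gamma}.
\end{align*}
\end{theorem}

\noindent Petrik and Zilberstein (2009) showed that the factor $1/(1-\gamma)$ can be tight. Later work has mostly changed the program. The smoothed program of Desai, Farias, and Moallemi (2012) and the linearly relaxed program of Lakshminarayanan, Bhatnagar, and Szepesv\'ari (2018) have bounds on the average error that still scale with the horizon. Iterating the Bellman inequality $m$ times replaces $1-\kappa$ by $1-\kappa^m$ (Wang, O'Donoghue, \& Boyd, 2015; Beuchat, Georghiou, \& Lygeros, 2020). This again bounds an average, and for $L \equiv 1$ it removes the horizon only when $m$ is of the order of the horizon. Shariff and Szepesv\'ari (2020) solve a new program in each visited state. Given a set of core states, they obtain the value error $O(\eps/(1-\gamma))$ in that state and the policy loss $O(\eps/(1-\gamma)^2)$. Other methods adapt the state relevance density (Pakiman, Nadarajah, Soheili, \& Lin, 2020; Li, Cire, Diamant, \& Sarhangian, 2026).

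Max-norm guarantees have been pursued through approximate policy iteration (Guestrin, Koller, Parr, \& Venkataraman, 2003) and through direct minimization of the Bellman residual, which is NP-hard (Petrik \& Zilberstein, 2010). For HALP itself, one can divide Theorem~\ref{thm:old} by the smallest probability of a state. This loses a factor exponential in $n$ and gives nothing for continuous variables. We know of no earlier max-norm bound for a solution of (\ref{eq:HALP}) with a factored basis whose ratio is independent of $n$.

\section{Error Bounds}
\label{sec:bounds}

An arbitrary nonnegative function can have a tall peak and a tiny mean. However, the difference between the HALP solution and the best approximation is not arbitrary, because it lies in $\cH$. It is therefore enough to rule out such peaks within $\cH$.

\begin{definition}
\label{def:peak}
Let $\cU$ be a finite-dimensional space of continuous functions that contains the constants, and let $\mu$ be a probability distribution. The \emph{peak ratio} $\rho(\cU, \mu) \in [1, \infty]$ is given by:
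\begin{align*}
  \frac{1}{\rho(\cU, \mu)} =
  \min\left\{\E{\mu}{g} : g \in \cU,\ g \geq 0,\ \max g = 1\right\}.
\end{align*}
We abbreviate $\rho(\mu) = \rho(\cH, \mu)$. The \emph{peak constant} of the formulation (\ref{eq:HALP}) is:
\begin{align*}
  C = \sup_{\bx, \ba}\ \rho\big((1-\gamma)\psi + \gamma P(\cdot \mid \bx, \ba)\big).
\end{align*}
\end{definition}

\noindent In geometric terms, $\rho(\mu) - 1$ is the classical Minkowski asymmetry of the convex hull of the feature vectors about their mean (Gr\"unbaum, 1963). Since $1/\rho(\mu)$ is a minimum of linear functions of $\mu$, it is concave. Writing $\rho_P = \sup_{\bx, \ba} \rho(P(\cdot \mid \bx, \ba))$, we get:
\begin{align}
  \frac{1}{C} \geq \frac{1-\gamma}{\rho(\psi)} + \frac{\gamma}{\rho_P}.
  \label{eq:harmonic}
\end{align}
In particular, $C \leq \max\{\rho(\psi), \rho_P\}$, and $C \leq \rho_P/\gamma$ for \emph{every} state relevance density. Section~\ref{sec:peak} bounds $\rho(\psi)$ and $\rho_P$ independently of $n$. From now on, we assume that $C$ is finite.

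We begin with a stability property. Up to an offset, the HALP solution is close to every function in $\cH$ that nearly solves the Bellman equation.

\begin{proposition}
\label{prop:stability}
Let $\Vhat$ be a $\delta$-solution. Then every $V \in \cH$ satisfies:
\begin{align*}
  \spn(\Vhat - V) \leq C\,\big(\spn(V - \T V) + \delta\big).
\end{align*}
\end{proposition}

\noindent This property leads to bounds that do not contain the horizon.

\begin{theorem}
\label{thm:main}
Let $\Vhat$ be a $\delta$-solution. Then its Bellman residual and its error satisfy:
\begin{align}
  \spn(\Vhat - \T\Vhat) &\leq C(\sigma + \delta), \label{eq:residual}\\
  \spn(\Vhat - \Vstar) &\leq \big(2(1+\gamma)C + 2\big)\,\eps + C\delta. \label{eq:shape}
\end{align}
If $\delta = 0$, then also $\maxnorm{\Vhat - \T\Vhat} \leq C\sigma$.
\end{theorem}

\noindent Equation~\ref{eq:residual} says that HALP is a $C$-approximation algorithm for minimizing the span of the Bellman residual. Equation~\ref{eq:shape} says that both horizon factors in Theorem~\ref{thm:old} are due to a constant offset when $C$ is bounded. Kveton et al.\ (2006) observed this kind of behavior empirically: their relaxed solutions differed mainly in the weight of the constant basis function. Since greedy policies ignore the offset, the standard residual bound (Williams \& Baird, 1993) gives the next corollary.

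\begin{corollary}
\label{cor:policy}
Let $u$ be a greedy policy for a $\delta$-solution, and let $V^u$ be its value function. Then:
\begin{align*}
  \maxnorm{\Vstar - V^u} \leq \frac{\gamma C (\sigma + \delta)}{1-\gamma}
  \leq \frac{C(4\eps + \delta)}{1-\gamma}.
\end{align*}
\end{corollary}

\noindent This loss is linear in the horizon. Unlike the policy bound of Kveton et al., it does not require $\psi$ to match the state frequencies of the unknown policy $u$.

We now return to Lyapunov functions and strengthen Theorem~\ref{thm:old} in its full form.

\begin{theorem}
\label{thm:lyapunov}
Let $\Vhat$ be a $\delta$-solution and $L$ be a Lyapunov function. Then:
\begin{align}
  \maxnorm{\Vstar - \Vhat} &\leq
  \min\big\{\rho(\psi),\ 1 + 3C(1-\gamma)\big\}
  \left(B_L + \frac{\delta}{1-\gamma}\right), \label{eq:maxnorm}\\
  \spn(\Vhat - \Vstar) &\leq 3C(1-\gamma) B_L + C\delta, \label{eq:lyapspan}
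\end{align}
where $B_L$ is the bound (\ref{eq:BL}) from Theorem~\ref{thm:old}.
\end{theorem}

\noindent The two terms of the minimum apply in different situations. The first involves only the basis and $\psi$, so it covers arbitrary dynamics, including deterministic ones. The second tends to $1$ as $\gamma \to 1$ whenever $\rho_P$ is bounded. In that case, the bound that was known for the average error holds asymptotically in every state, with the same leading constant.

The offset itself cannot be avoided. Take one binary variable with the reward $R(x) = x$, let it be redrawn as $1$ with probability $p$, and use only the constant basis function. Then $C = 1$ and $B_1 = 1/(1-\gamma)$, while the error at $x = 0$ is $(1-\gamma p) B_1$.

\section{Peak Ratios}
\label{sec:peak}

The bounds of Section~\ref{sec:bounds} are useful only if peak ratios remain small in high dimensions. We first reduce the peak ratio of a product distribution to univariate peak ratios, and then bound the latter.

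\subsection{Factored Basis Functions}

For each variable $X_j$, fix a finite-dimensional space $\cU_j$ of continuous univariate functions that contains the constants. Also fix a family of \emph{scopes} $S \subseteq \{1, \dots, n\}$ that covers all variables. The basis is \emph{factored} if each basis function is a linear combination of products:
\begin{align}
  \prod_{j \in S} v_j(x_j), \qquad v_j \in \cU_j, \quad S \textrm{ is a scope}.
  \label{eq:products}
\end{align}
It is \emph{complete} if $\cH$ contains all such products. The bases of Kveton et al.\ (2006) are factored, with polynomial, beta, or piecewise linear factors for continuous variables and tables for discrete ones. A variable that the basis ignores is given a singleton scope, and its space $\cU_j$ consists of the constants.

Let $k$ be the largest size of a scope. Let $\chi$ be the chromatic number of the graph that joins two variables when they share a scope. This graph depends only on the basis. We have $\chi \leq \Delta + 1$ if its maximum degree is $\Delta$, and $\chi \leq T + 1$ if its treewidth is $T$. Thus, $\chi$ is small whenever variable elimination is efficient, and it can be small for large treewidth as well.

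Given numbers $\Lambda_j \geq 1$, call a random bit vector $(b_1, \dots, b_n)$ \emph{admissible} if $\Pr(b_j = 1) = 1/\Lambda_j$ and the bits within each scope are mutually independent. Bits that share no scope may be correlated.

\begin{theorem}
\label{thm:product}
Let the basis be factored and $\mu = \prod_j \mu_j$ be a product distribution with $\rho(\cU_j, \mu_j) \leq \Lambda_j < \infty$. Then:
\begin{align*}
  \rho(\mu) \leq \frac{1}{M},
\end{align*}
where $M$ is the largest value of $\Pr(b_1 = \dots = b_n = 1)$ over admissible bit vectors. Equality holds if the basis is complete and $\Lambda_j = \rho(\cU_j, \mu_j)$ for all $j$.
\end{theorem}

\noindent Independent bits give the exponential bound $\prod_j \Lambda_j$. Correlated bits do much better.

\begin{corollary}
\label{cor:coloring}
Let the basis be factored and $\mu$ be a product distribution with $\rho(\cU_j, \mu_j) \leq \Lambda$ for all $j$. Then:
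\begin{align*}
  \rho(\mu) \leq \min\{\Lambda^\chi,\ Q^k\}
\end{align*}
for every prime power $Q \geq \max\{\Lambda, \chi - 1\}$. In particular, $\rho(\mu) \leq (2\max\{\Lambda, \chi\})^k$. If the basis is complete and all univariate ratios equal $\Lambda$, then $\rho(\mu) \geq \Lambda^k$.
\end{corollary}

\noindent We call an HMDP \emph{$\Lambda$-noisy} if $\rho(\cU_j, P_j(\cdot \mid \bx, \ba)) \leq \Lambda$ for all $j$, $\bx$, and $\ba$. This condition is checked one variable at a time. By Corollary~\ref{cor:coloring} and Equation~\ref{eq:harmonic}, a $\Lambda$-noisy HMDP satisfies:
\begin{align}
  C \leq \gamma^{-1} \min\left\{\Lambda^\chi,\ (2\max\{\Lambda, \chi\})^k\right\}
  \label{eq:dimension free}
\end{align}
for any number of state and action variables, any reward, and any $\psi$. The corollary also bounds $\rho(\psi)$ for a product density, such as the uniform one, and by concavity for mixtures of product densities.

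Some dependence on $\chi$ is necessary. Consider the complete pairwise basis on $n$ uniform variables $x_j \in \{-1, 1\}$. The function $(1 + \sum_j x_j)^2$ has the mean $n+1$ and the maximum $(n+1)^2$, so the peak ratio is at least $n+1$.

The proofs in this section borrow from several sources. When all $k$-subsets are scopes and the marginals are equal, $M$ is the quantity studied by Benjamini, Gurel-Gurevich, and Peled (2012) and by Peled, Yadin, and Yehudayoff (2011). We use the linear programming duality and the construction from error-correcting codes that appear in that work. Writing a point evaluation as an expectation, and correlating the coordinates to avoid an exponential constant, is an idea from dimension-free Remez inequalities (Becker, Klein, Slote, Volberg, \& Zhang, 2023). Related comparisons between the mean and the extremes of sparse Boolean polynomials are due to H{\aa}stad (2000).

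\subsection{Univariate Factors}

It remains to show that the usual hybrid models are noisy in the above sense.

\begin{proposition}
\label{prop:univariate}
Let $\cU$ be a univariate space as in Definition~\ref{def:peak}.
\begin{enumerate}
\item[(a)] If the domain is finite, then $\rho(\cU, \mu) \leq 1/\min_x \mu(x)$.
\item[(b)] If $\cU$ is spanned by $1$ and $x$ on $[0,1]$ and $\mu$ has the mean $m$, then $\rho(\cU, \mu) = 1/\min\{m, 1-m\}$.
\item[(c)] If the functions in $\cU$ are piecewise linear on $[0,1]$ with pieces of length at least $\lambda$, and $\mu$ is uniform, then $\rho(\cU, \mu) \leq 2/\lambda$.
\item[(d)] If $\mu$ is a mixture of beta distributions whose parameters all lie in $[a, b] \subset (0, \infty)$, then:
\begin{align*}
  \rho(\cU, \mu) \leq \frac{Z(a,a)}{Z(b,b)}\, \rho\big(\cU, \mathrm{Beta}(b,b)\big) < \infty,
\end{align*}
where $Z(\alpha, \beta) = \int_0^1 x^{\alpha-1}(1-x)^{\beta-1}\,\mathrm{d}x$.
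\end{enumerate}
\end{proposition}

\noindent Hence, once the univariate spaces are fixed, beta transition models with parameters in a fixed range are $\Lambda$-noisy with $\Lambda$ independent of $n$. The value of $\Lambda$ can be very large when the transitions are sharply concentrated and the factors have narrow supports. The first term in (\ref{eq:maxnorm}) is then the more useful one.

\begin{example}
\label{ex:constants}
In Example~\ref{ex:admin}, we have $k = 2$ and $\chi \leq 3$. For uniform $\psi$, the univariate ratios equal $2$, and Corollary~\ref{cor:coloring} with $Q = 2$ gives $\rho(\psi) = 4$. Without a reboot, $\alpha \in [2, 15]$ and $\beta \in [2, 10]$. All transition means therefore lie in $[1/11, 10/11]$, and $Q = 11$ gives $\rho_P \leq 121$. On a ring of any size, we conclude that $\maxnorm{\Vstar - \Vtilde} \leq 4 B_L$, that $C \leq 121$ for every $\gamma$, and that $C < 50$ for $\gamma = 0.95$.
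\end{example}

\begin{example}
\label{ex:majority}
Noise does not imply fast mixing. Let $n$ be odd, and let each of $n$ binary variables take the current majority value with probability $3/4$. For the basis $1, x_1, \dots, x_n$ and uniform $\psi$, we have $C \leq 4$. By Hoeffding's inequality, the majority changes in one step with probability at most $e^{-n/8}$. The classical span contraction coefficient (Puterman, 1994, Section 6.6) is thus exponentially close to $\gamma$, and it does not yield Theorem~\ref{thm:main}.
\end{example}

\section{Constraint Space Approximations}
\label{sec:grid}

A common relaxation of HALP keeps only the constraints whose continuous coordinates are multiples of $h$, where $1/h$ is an integer. We call it the \emph{grid formulation}. Kveton et al.\ (2006, Section 6.2.2) relate $h$ to $\delta$ through a Lipschitz constant that depends on the unknown solution. They argue informally that its weights are of order $R_{\max}/(1-\gamma)$. Proposition~\ref{prop:stability} allows us to replace this step by a proof, which also removes the horizon.

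In the next theorem, Lipschitz constants refer to the max-norm on the continuous coordinates of $(\bx, \ba)$, with the discrete coordinates held fixed.

\begin{theorem}
\label{thm:grid}
Let the basis be factored and $R$ be $K_R$-Lipschitz. Suppose that for all $j$ and $v \in \cU_j$, both $v(x_j)$ and $\E{P_j(\cdot \mid \bx, \ba)}{v}$ are $K\spn(v)$-Lipschitz in $(\bx, \ba)$. If $2h\chi K C \leq 1$, then the grid formulation has an optimal solution, and every optimal solution is a $\delta$-solution for:
\begin{align*}
  \delta = h\,(K_R + 2\chi K C R_{\max}).
\end{align*}
\end{theorem}

\noindent Suppose that $\chi$, $K$, $C$, and $K_R/R_{\max}$ are bounded, as they are in Example~\ref{ex:admin}. Then a resolution $h$ proportional to $\xi$ gives $\spn(\Vhat - \T\Vhat) \leq C\sigma + \xi R_{\max}$ for any $\xi \in (0,1)$. This resolution depends on neither $n$ nor $\gamma$. If the cost network of the constraints has bounded treewidth, variable elimination (Guestrin et al., 2003) turns the grid formulation into a linear program of polynomial size, and this size does not depend on the horizon.

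\section{Lower Bounds}
\label{sec:lower}

We now show that the peak ratios in our bounds cannot be replaced by smaller numbers. Fix a block of variables, a space $\cH_0$ as in Definition~\ref{def:peak}, and a product distribution $\psi_0$ with $1 < \rho_0 = \rho(\cH_0, \psi_0) < \infty$. The \emph{$N$-fold copy} has the states $\bx = (\bx^1, \dots, \bx^N)$, the density $\psi = \psi_0^N$, and the space $\cH$ of all sums $\sum_i v_i(\bx^i)$ with $v_i \in \cH_0$. Copying preserves $k$ and $\chi$. It also preserves the peak ratio, $\rho(\psi) = \rho_0$, because means, minima, and spans add across blocks.

\begin{theorem}
\label{thm:tight}
Let $\gamma \in (0,1)$ and let $c \in (1, \rho_0)$ be rational. For some $N$, there are two HMDPs with additive rewards on the $N$-fold copy that have the following properties.
\begin{enumerate}
\item[(a)] In the first, $C = \rho_0$, $\sigma \leq 1$, and $\eps \leq 1/2$. Every optimal solution to (\ref{eq:HALP}) satisfies $\spn(\Vtilde - \T\Vtilde) \geq c$ and $\spn(\Vtilde - \Vstar) \geq c$.
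\item[(b)] The second is deterministic and has one more binary variable, which the basis ignores. It has $B_1 \leq 1/(1-\gamma)$, and every optimal solution satisfies $\maxnorm{\Vtilde - \Vstar} \geq \spn(\Vtilde - \Vstar) \geq c/(1-\gamma)$.
\end{enumerate}
\end{theorem}

\noindent As $c$ approaches $\rho_0$, part (a) shows that the factor $C$ in (\ref{eq:residual}) is exact, and that the coefficient of $\eps$ in (\ref{eq:shape}) is within a factor $3$ of the best possible. Part (b) shows that the factor $\rho(\psi)$ in (\ref{eq:maxnorm}) is exact. It also shows that a horizon-free span bound is impossible without some assumption on the dynamics.

One might hope to do better by solving HALP for many adaptively chosen densities, or by using its separation oracle in some other way. The last theorem rules this out. An \emph{oracle algorithm} knows everything except the reward. Each query asks either for the reward of a state-action pair, or for the most violated constraint of some $V \in \cH$. In the latter case, it receives the lexicographically first maximizer of $R(\bx, \ba) + \gamma P_\ba V(\bx) - V(\bx)$ together with its reward.

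\begin{theorem}
\label{thm:oracle}
Let the block be $\mathbb{Z}_q^m$ with $q \geq 2$, let $\cH_0$ be spanned by all tables on a family of scopes, and let $\psi_0$ be uniform. Consider HMDPs on the $N$-fold copy with one action and $P(\cdot \mid \bx, \ba) = \psi$, so that $C = \rho_0$. Let $1 < c < C$. For every randomized oracle algorithm that makes at most $J$ queries and outputs $V \in \cH$, there is a reward function with $\sigma \leq 1/c$ such that:
\begin{align*}
  \Pr\big(\spn(V - \T V) \geq 1\big) \geq
  1 - (J+1)\exp\left[-2N\left(\frac{1}{c} - \frac{1}{C}\right)^2\right].
\end{align*}
\end{theorem}

\noindent A single HALP with the uniform density attains the ratio $C$ on these problems, while any fixed smaller ratio requires a number of queries exponential in $N$. The proof hides a direction that each query is unlikely to detect, a familiar device in lower bounds for linear approximation (Du, Kakade, Wang, \& Yang, 2020). The hard rewards in this theorem are black boxes and are not additive.

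\section{Conclusions}
\label{sec:conclusions}

Factored structure has mainly been used to make approximate linear programs tractable. We have shown that it also makes their solutions more accurate than the classical analysis suggests. Local basis functions turn the bound on the average error into a max-norm bound, and local noise confines the effect of the horizon to a constant offset.

Several questions remain. First, our ratios are dimension-free, but $\eps$ and $\sigma$ are max-norm quantities and may themselves grow with $n$. Second, richer bases reduce $\eps$ and can increase $C$, which suggests controlling the peak ratio when basis functions are learned. Third, we have not shown that the constant in Corollary~\ref{cor:policy} is tight. Finally, Theorem~\ref{thm:oracle} does not exclude better ratios for algorithms that read the full description of an additive reward.

\appendix

\section{Proofs}
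\label{sec:proofs}

We use two facts repeatedly. The operator $\T$ is a monotone contraction, and $\T(V + c) = \T V + \gamma c$ for constants $c$. Therefore, for any real $b$:
\begin{align}
  V \geq \T V - b
  \quad \Longrightarrow \quad
  V + \frac{b}{1-\gamma} \geq \T\Big(V + \frac{b}{1-\gamma}\Big) \geq \Vstar.
  \label{eq:shift}
\end{align}
Next, applying Definition~\ref{def:peak} to $(g - \min g)/\spn(g)$ shows that every $g \in \cU$ satisfies:
\begin{align}
  \E{\mu}{g} \geq \min g + \spn(g)/\rho(\cU, \mu),
  \label{eq:mean}
\end{align}
where the case of a constant $g$ is trivial. In particular:
\begin{align}
  (1-\gamma)\E{\psi}{g} + \gamma P_\ba g(\bx) \geq \min g + \spn(g)/C
  \qquad \forall\ g \in \cH,\ \bx,\ \ba.
  \label{eq:key}
\end{align}

\proofof{Proposition~\ref{prop:stability}}
Let $b = \max(\T V - V)$ and $\sigma_V = \spn(V - \T V)$, so that $\T V \geq V + b - \sigma_V$. Let $g = \Vhat - V \in \cH$. By (\ref{eq:shift}), the function $V + b/(1-\gamma)$ is feasible. Definition~\ref{def:delta} then gives $(1-\gamma)\E{\psi}{g} \leq b$, and (\ref{eq:key}) yields:
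\begin{align*}
  \gamma P_\ba g(\bx) \geq \min g + \spn(g)/C - b \qquad \forall\ \bx, \ba.
\end{align*}
We add $R(\bx, \ba) + \gamma P_\ba V(\bx)$ to both sides and maximize over $\ba$:
\begin{align*}
  \T\Vhat \geq \T V + \min g + \spn(g)/C - b
  \geq V + \min g + \spn(g)/C - \sigma_V.
\end{align*}
Together with Definition~\ref{def:delta}, this shows that:
\begin{align}
  -\delta \leq \Vhat - \T\Vhat \leq (g - \min g) - \spn(g)/C + \sigma_V.
  \label{eq:sandwich}
\end{align}
Evaluating (\ref{eq:sandwich}) at a minimizer of $g$ gives $\spn(g) \leq C(\sigma_V + \delta)$. \qed

\proofof{Theorem~\ref{thm:main}}
We keep the preceding notation. Since $g - \min g \leq \spn(g)$ and $C \geq 1$, Equation~\ref{eq:sandwich} and Proposition~\ref{prop:stability} imply:
\begin{align*}
  -\delta \leq \Vhat - \T\Vhat
  \leq (1 - 1/C)\,C(\sigma_V + \delta) + \sigma_V
  = C(\sigma_V + \delta) - \delta.
\end{align*}
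Taking the infimum over $V \in \cH$ proves (\ref{eq:residual}) and the claim for $\delta = 0$.

Now choose $V$ with $\maxnorm{\Vstar - V} = \eps$. Then $\maxnorm{V - \T V} \leq (1+\gamma)\eps$, and so $\sigma_V \leq 2(1+\gamma)\eps$. By Proposition~\ref{prop:stability}:
\begin{align*}
  \spn(\Vhat - \Vstar) \leq \spn(\Vhat - V) + \spn(V - \Vstar)
  \leq C\big(2(1+\gamma)\eps + \delta\big) + 2\eps,
\end{align*}
which is (\ref{eq:shape}). \qed

\proofof{Corollary~\ref{cor:policy}}
Let $b_+$ and $b_-$ be the maximum and the minimum of $\T\Vhat - \Vhat$. Equation~\ref{eq:shift} gives $\Vstar \leq \T\Vhat + \gamma b_+/(1-\gamma)$. Let $P_u$ be the transition operator of $u$. Since $u$ is greedy:
\begin{align*}
  V^u - \Vhat = \sum_{t \geq 0} (\gamma P_u)^t (\T\Vhat - \Vhat)
  \geq \T\Vhat - \Vhat + \frac{\gamma b_-}{1-\gamma}.
\end{align*}
Hence, $0 \leq \Vstar - V^u \leq \gamma(b_+ - b_-)/(1-\gamma)$. The claim follows from (\ref{eq:residual}) and $\sigma \leq 4\eps$. \qed

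\proofof{Theorem~\ref{thm:lyapunov}}
The proof has four steps. The first is the feasible-point construction of de Farias and Van Roy (2003).

\emph{Step 1.} Let $V \in \cH$ attain the minimum in (\ref{eq:BL}), and let $\eta$ be that minimum. Define:
\begin{align*}
  V_0 = V - \eta L, \qquad d = \Vstar - V_0, \qquad \bar g = \frac{2\eta L}{1-\kappa}.
\end{align*}
Both $V_0$ and $\bar g$ lie in $\cH$, and:
\begin{align}
  0 \leq d \leq (1-\kappa)\bar g, \qquad
  \gamma P_\ba \bar g \leq \kappa \bar g, \qquad
  \E{\psi}{\bar g} = B_L.
  \label{eq:gbar}
\end{align}
The function $V_0 + \bar g$ is feasible, because $V_0 \leq \Vstar$ implies:
\begin{align*}
  \T(V_0 + \bar g) \leq \T\Vstar + \kappa\bar g = V_0 + d + \kappa\bar g \leq V_0 + \bar g.
\end{align*}
Let $g = \Vhat - V_0 \in \cH$ and $e = \Vhat - \Vstar = g - d$. Definition~\ref{def:delta} and (\ref{eq:shift}) give:
\begin{align}
  \E{\psi}{g} \leq B_L, \qquad -\frac{\delta}{1-\gamma} \leq e \leq g.
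  \label{eq:e}
\end{align}

\emph{Step 2.} By (\ref{eq:e}), $g + \delta/(1-\gamma)$ is a nonnegative member of $\cH$ with mean at most $B_L + \delta/(1-\gamma)$. If $\rho(\psi)$ is finite, its maximum is at most $\rho(\psi)$ times this number. Since $\rho(\psi) \geq 1$, both sides of (\ref{eq:e}) yield $\maxnorm{e} \leq \rho(\psi)(B_L + \delta/(1-\gamma))$.

\emph{Step 3.} Let $f = g + \kappa\bar g \in \cH$ and $z = d + \kappa\bar g$, so that $f = e + z$. By (\ref{eq:gbar}), we have $\kappa\bar g \leq z \leq \bar g$. Hence, $\gamma P_\ba z \leq \kappa\bar g \leq z$ for every action. Let $\bx$ minimize $f$, and let $\ba$ be an optimal action at $\bx$. Subtracting the Bellman equation from the relaxed constraint for $(\bx, \ba)$ gives $\gamma P_\ba e(\bx) \leq e(\bx) + \delta$. Therefore, $\gamma P_\ba f(\bx) \leq \min f + \delta$. Since $\E{\psi}{f} \leq 2B_L$, Equation~\ref{eq:key} yields:
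\begin{align*}
  \spn(f) \leq 2C(1-\gamma)B_L + C\delta.
\end{align*}

\emph{Step 4.} We apply (\ref{eq:key}) to $\bar g$ at its own minimizer and use (\ref{eq:gbar}):
\begin{align*}
  (1-\kappa)\min\bar g + \spn(\bar g)/C \leq (1-\gamma)B_L.
\end{align*}
Because $\min\bar g \geq 0$ and $C \geq 1$, it follows that:
\begin{align*}
  \spn(z) \leq \max\bar g - \kappa\min\bar g
  = \spn(\bar g) + (1-\kappa)\min\bar g \leq C(1-\gamma)B_L.
\end{align*}
The inequality $\spn(e) \leq \spn(f) + \spn(z)$ now proves (\ref{eq:lyapspan}). Finally:
\begin{align*}
  -\frac{\delta}{1-\gamma} \leq e \leq \E{\psi}{e} + \spn(e)
  \leq \big(1 + 3C(1-\gamma)\big)B_L + C\delta.
\end{align*}
This bound and Step 2 imply (\ref{eq:maxnorm}). \qed

\proofof{Theorem~\ref{thm:product}}
Call a linear functional an \emph{average} if it maps $1$ to $1$ and nonnegative functions to nonnegative numbers. A tensor product of averages on $\cU_1, \dots, \cU_n$ is an average on $\cU_1 \otimes \dots \otimes \cU_n$, which contains $\cH$. Indeed, if $g$ is a nonnegative member of this space, then for fixed $x_2, \dots, x_n$ it is a nonnegative member of $\cU_1$. Applying the first average leaves a nonnegative member of $\cU_2 \otimes \dots \otimes \cU_n$, and we continue by induction.

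\emph{Upper bound.} Fix a nonnegative $g \in \cH$ and a state $\bx$. Let $p_j = 1/\Lambda_j$, and define two functionals on $\cU_j$:
\begin{align*}
  \ell_j^1(v) = v(x_j), \qquad
  \ell_j^0(v) = \frac{\E{\mu_j}{v} - p_j v(x_j)}{1 - p_j}.
\end{align*}
If $p_j = 1$, then (\ref{eq:mean}) applied to $v$ and $-v$ shows that $\cU_j$ contains only constants, and we set $\ell_j^0 = \ell_j^1$. Both functionals are averages, because $\rho(\cU_j, \mu_j) \leq \Lambda_j$. Moreover, $p_j\ell_j^1 + (1-p_j)\ell_j^0 = \mathrm{E}_{\mu_j}$. For $\bb \in \{0,1\}^n$, let:
\begin{align*}
  G(\bb) = \big(\ell_1^{b_1} \otimes \dots \otimes \ell_n^{b_n}\big)(g).
\end{align*}
Then $G \geq 0$ and $G(1, \dots, 1) = g(\bx)$. A product (\ref{eq:products}) in the expansion of $g$ contributes $\prod_{j \in S} \ell_j^{b_j}(v_j)$ to $G$. For an admissible bit vector, this term has the expectation $\prod_{j \in S} \E{\mu_j}{v_j}$. By linearity:
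\begin{align*}
  \E{\mu}{g} = \mathrm{E}[G(\bb)] \geq \Pr(b_1 = \dots = b_n = 1)\, g(\bx).
\end{align*}
Optimizing over the bit vector and $\bx$ gives $\E{\mu}{g} \geq M \max g$.

\emph{Equality.} A nonnegative function $\pi$ on $\{0,1\}^n$ is the distribution of an admissible vector if and only if:
\begin{align*}
  \sum_\bb \pi(\bb) \prod_{j \in I} b_j = \prod_{j \in I} p_j
\end{align*}
for every set $I$ contained in a scope, including the empty set. Thus, $M$ is the value of a feasible and bounded linear program. Its dual provides a multilinear polynomial $F(\bb) = \sum_I c_I \prod_{j \in I} b_j$, over the same sets $I$, such that:
\begin{align*}
  F \geq 0 \textrm{ on } \{0,1\}^n, \qquad
  F(1, \dots, 1) \geq 1, \qquad
  F(p_1, \dots, p_n) = M.
\end{align*}
By multilinearity, $F \geq 0$ on $[0,1]^n$. If $\Lambda_j = \rho(\cU_j, \mu_j)$, there is a nonnegative $\phi_j \in \cU_j$ with the maximum $1$ and the mean $p_j$. The function $g(\bx) = F(\phi_1(x_1), \dots, \phi_n(x_n))$ lies in $\cH$ by completeness. It is nonnegative, its maximum is at least $1$, and its mean is $M$. Hence, $\rho(\mu) \geq 1/M$. \qed

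\proofof{Corollary~\ref{cor:coloring}}
Color the variables with $\chi$ colors so that the variables in each scope have distinct colors. We generate one bit per color and give it to all variables of that color. Independent color bits with the mean $1/\Lambda$ form an admissible vector for $\Lambda_j = \Lambda$. This shows that $\rho(\mu) \leq \Lambda^\chi$.

For the second bound, we apply Theorem~\ref{thm:product} with $\Lambda_j = Q$. Identify the colors with distinct points of $\mathbb{F}_Q \cup \{\infty\}$, and note that $k \leq \chi \leq Q + 1$. Draw a uniformly random polynomial of degree less than $k$ over $\mathbb{F}_Q$. Define its value at $\infty$ as its coefficient of degree $k-1$. Only the zero polynomial vanishes at $k$ of these points, so any $k$ values are independent and uniform. Set the bit of a color to $1$ if the polynomial vanishes there. The resulting vector is admissible, and the zero polynomial makes all bits equal to $1$. Hence, $M \geq Q^{-k}$. A power of two can be chosen with $Q \leq 2\max\{\Lambda, \chi\}$.

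Finally, when $\Lambda_j = \Lambda$, independence within a scope of size $k$ forces $M \leq \Lambda^{-k}$. The equality case of Theorem~\ref{thm:product} gives the lower bound. \qed

\proofof{Proposition~\ref{prop:univariate}}
Let $v \in \cU$ be nonnegative with the maximum $1$. In case (a), its mean is at least the probability of a maximizer. In case (b), $v$ dominates $x$ or $1-x$, and both of these functions are candidates for $v$. In case (c), the maximum is attained at an endpoint of a piece, and the integral over that piece is at least $\lambda/2$.

In case (d), both $Z$ and the integrand that defines it are nonincreasing in $\alpha$ and $\beta$. Every mixture component therefore has a density of at least $x^{b-1}(1-x)^{b-1}/Z(a,a)$. This is $Z(b,b)/Z(a,a)$ times the density of $\mathrm{Beta}(b,b)$, which gives the first inequality. The minimum in Definition~\ref{def:peak} is attained by compactness. It is positive for $\mathrm{Beta}(b,b)$, because the minimizer is continuous and the density is positive on $(0,1)$. \qed

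\proofof{Theorem~\ref{thm:grid}}
First, let $\mu$ and $\mu'$ be product distributions with $|\mathrm{E}_{\mu_j}[v] - \mathrm{E}_{\mu_j'}[v]| \leq \omega\,\spn(v)$ for all $j$ and $v \in \cU_j$. We claim that:
\begin{align}
  |\E{\mu}{g} - \E{\mu'}{g}| \leq \chi\omega\,\spn(g) \qquad \forall\ g \in \cH.
  \label{eq:lipschitz}
\end{align}
To see this, change the marginals from $\mu$ to $\mu'$ one color class at a time. For the current class $I$, integrate $g$ over all other variables. Each scope meets $I$ at most once, so the result has the form $\sum_{j \in I} v_j(x_j)$ with $v_j \in \cU_j$. Its span equals $\sum_{j \in I} \spn(v_j)$ and is at most $\spn(g)$. Changing the class thus moves the expectation by at most $\omega\,\spn(g)$, which proves (\ref{eq:lipschitz}).

Second, let $V \in \cH$ satisfy the grid constraints. Every pair $(\bx, \ba)$ is within $h/2$ of a grid point with the same discrete coordinates. We apply (\ref{eq:lipschitz}) with $\omega = Kh/2$, once to the point masses at the two states and once to the two transition distributions. This gives $V \geq \T V - \delta_V$, where:
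\begin{align*}
  \delta_V = hK_R/2 + h\chi K\,\spn(V).
\end{align*}

Third, suppose that the objective value of $V$ is at most the infimum in (\ref{eq:HALP}). Then $V$ is a $\delta_V$-solution. Comparing it with the zero function in Proposition~\ref{prop:stability} gives $\spn(V) \leq C(R_{\max} + \delta_V)$. Since $h\chi K C \leq 1/2$:
\begin{align*}
  \delta_V \leq hK_R/2 + h\chi K C R_{\max} + \delta_V/2.
\end{align*}
Therefore, $\delta_V \leq \delta$ and $V$ is a $\delta$-solution. By (\ref{eq:shift}), its objective value is at least $\E{\psi}{\Vstar} - \delta/(1-\gamma)$.

All other grid-feasible functions have objective values above the infimum in (\ref{eq:HALP}), which is at least $\E{\psi}{\Vstar}$. The grid formulation is thus a finite, feasible, and bounded linear program, and it has an optimal solution. Since it relaxes (\ref{eq:HALP}), the third step applies to each of its optimal solutions. \qed

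\proofof{Theorem~\ref{thm:tight}}
We use rewards in $[-1,1]$. Adding $1$ makes them nonnegative and changes none of the errors or residuals. The proof first solves an auxiliary linear program and then embeds it in two HMDPs.

\emph{Rewards.} Write $c = N/r$ with integers $0 < r < N$. Choose $\phi \in \cH_0$ and a block state $\bx^+$ such that $0 \leq \phi \leq 1$, $\phi(\bx^+) = 1$, and $\E{\psi_0}{\phi} = 1/\rho_0$. For $a = 1, \dots, N$, let $W_a = \{a, \dots, a + r - 1\}$ modulo $N$, and define:
\begin{align*}
  R_a(\bx) = \frac{1}{r}\sum_{i \in W_a} \phi(\bx^i) - \frac{1}{N-r}\sum_{i \notin W_a} \phi(\bx^i).
\end{align*}
Let $R_0 = 0$ and $\bar R = \max_{0 \leq a \leq N} R_a$. Then $0 \leq \bar R \leq 1$, and $\bar R$ vanishes at the state $\bx^\circ = (\bx^+, \dots, \bx^+)$.

\emph{Auxiliary program.} Consider minimizing $\E{\psi}{v}$ over $v \in \cH$ subject to $v \geq \bar R$. The function $r^{-1}\sum_i \phi(\bx^i)$ is feasible and has the value $c/\rho_0$. As in the proof of Theorem~\ref{thm:product}, the functional:
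\begin{align*}
  \ell(f) = \frac{\E{\psi_0}{f} - f(\bx^+)/\rho_0}{1 - 1/\rho_0}
\end{align*}
is an average on $\cH_0$, and $\ell(\phi) = 0$. For a set of blocks $W$ and $v = \sum_i v_i(\bx^i)$, define:
\begin{align*}
  \ell_W(v) = \sum_{i \in W} v_i(\bx^+) + \sum_{i \notin W} \ell(v_i).
\end{align*}
This is a tensor product of averages, and hence an average on $\cH$.

Let $v$ be feasible, $A = v(\bx^\circ)$, and $D = \ell_\emptyset(v)$. The constraint $v \geq R_0$ gives $D \geq 0$. For $a \geq 1$, the constraint $v \geq R_a$ gives $\ell_{W_a}(v) \geq \ell_{W_a}(R_a) = 1$. Each block belongs to $r$ of the $N$ windows, so averaging over $a$ yields $A/c + (1 - 1/c)D \geq 1$. Therefore:
\begin{align*}
  \E{\psi}{v} = \frac{A}{\rho_0} + \Big(1 - \frac{1}{\rho_0}\Big)D
  = \frac{c}{\rho_0}\left[\frac{A}{c} + \Big(1 - \frac{1}{c}\Big)D\right]
  + \Big(1 - \frac{c}{\rho_0}\Big)D \geq \frac{c}{\rho_0}.
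\end{align*}
The optimal value is thus $c/\rho_0$, and equality forces $D = 0$ and $A = c$. Since $0 \leq \min v \leq D$, every optimal $v$ satisfies:
\begin{align}
  v(\bx^\circ) = c, \qquad \min v = 0, \qquad \spn(v - \bar R) \geq c.
  \label{eq:aux}
\end{align}

\emph{Part (a).} Use the actions $0, \dots, N$ with the rewards $R_a$, and draw every next state from $\psi$. Then $C = \rho(\psi) = \rho_0$, and $\Vstar - \bar R$ is constant. Constant approximations show that $\eps \leq 1/2$ and $\sigma \leq 1$. The map $V \mapsto v = V - \gamma\E{\psi}{V}$ is a bijection of $\cH$. It satisfies $V - \T V = v - \bar R$ and $\E{\psi}{v} = (1-\gamma)\E{\psi}{V}$, so it transforms HALP into the auxiliary program. Both $\Vtilde - \T\Vtilde$ and $\Vtilde - \Vstar$ equal $v - \bar R$ up to constants, and (\ref{eq:aux}) completes this part.

\emph{Part (b).} Add a binary variable $Y$. Action $a$ earns $y R_a(\bx)$, leaves $\bx$ unchanged, and sets $Y' = 0$. Then $\Vstar(\bx, y) = y\bar R(\bx) \in [0,1]$, so $\eps \leq 1/2$ and $B_1 \leq 1/(1-\gamma)$. The HALP constraints read $(1-\gamma)V \geq \bar R$. Hence, $v = (1-\gamma)\Vtilde$ solves the auxiliary program. On the states with $y = 0$, the error equals $v/(1-\gamma)$. By (\ref{eq:aux}), it takes the values $0$ and $c/(1-\gamma)$. The error is nonnegative everywhere, so its max-norm is at least its span. \qed

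\proofof{Theorem~\ref{thm:oracle}}
We use rewards in $[-1,0]$, which can again be shifted by $1$. Choose $\phi$ and $\bx^+$ as in the preceding proof. For a state $\theta = (\theta^1, \dots, \theta^N)$, define:
\begin{align*}
  g_\theta(\bx) = \frac{1}{N}\sum_{i=1}^N \phi(\bx^i - \theta^i), \qquad
  R_\theta(\bx) =
  \begin{cases}
    -g_\theta(\bx) & \textrm{if } g_\theta(\bx) > 1/c,\\
    0 & \textrm{otherwise},
  \end{cases}
\end{align*}
with subtraction modulo $q$. Tables are closed under shifts, so $g_\theta \in \cH$. For every $V$, we have $\spn(V - \T V) = \spn(V - R_\theta)$. Since $0 \leq g_\theta + R_\theta \leq 1/c$, the choice $V = -g_\theta$ shows that $\sigma \leq 1/c$.

Draw $\theta$ uniformly. For a fixed state $\bx$, the value $g_\theta(\bx)$ is the mean of $N$ independent variables in $[0,1]$ with the expectation $1/C$. By Hoeffding's (1963) inequality:
\begin{align*}
  \Pr\big(R_\theta(\bx) \neq 0\big) \leq p = \exp\left[-2N(1/c - 1/C)^2\right].
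\end{align*}

Fix the random choices of the algorithm and run it on the zero reward. Let $V$ be its output. Collect the at most $J$ states that it queries or receives, and add a minimizer $\bx_0$ of $V$. None of these depends on $\theta$. With probability at least $1 - (J+1)p$, the reward $R_\theta$ vanishes on all of them.

On this event, the run on $R_\theta$ is identical, by induction over the queries. Reward queries clearly receive the same answers. A constraint query for $V'$ under the zero reward returns the first minimizer of $V'$. Since $R_\theta \leq 0$ everywhere and $R_\theta$ vanishes at that state, it is also the first maximizer of $R_\theta - V'$. The output is therefore again $V$. At the state $\bx_\theta$ with the blocks $\theta^i + \bx^+$, we have $R_\theta(\bx_\theta) = -1$, and so:
\begin{align*}
  \spn(V - R_\theta) \geq V(\bx_\theta) + 1 - V(\bx_0) \geq 1.
\end{align*}
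Averaging over the random choices of the algorithm shows that some fixed $\theta$ achieves the claimed probability. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Becker, L., Klein, O., Slote, J., Volberg, A., \& Zhang, H. (2023). Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926.
\item Benjamini, I., Gurel-Gurevich, O., \& Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
\item Beuchat, P. N., Georghiou, A., \& Lygeros, J. (2020). Performance guarantees for model-based approximate dynamic programming in continuous spaces. \emph{IEEE Transactions on Automatic Control, 65}. arXiv:1602.07273.
\item de Farias, D. P., \& Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. \emph{Operations Research, 51}, 850--865.
\item Desai, V. V., Farias, V. F., \& Moallemi, C. C. (2012). Approximate dynamic programming via a smoothed linear program. \emph{Operations Research, 60}, 655--674.
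\item Du, S. S., Kakade, S. M., Wang, R., \& Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? In \emph{International Conference on Learning Representations}.
\item Gr\"unbaum, B. (1963). Measures of symmetry for convex sets. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics, Vol.~7. American Mathematical Society.
\item Guestrin, C., Koller, D., Parr, R., \& Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. \emph{Journal of Artificial Intelligence Research, 19}, 399--468.
\item H{\aa}stad, J. (2000). On bounded occurrence constraint satisfaction. \emph{Information Processing Letters, 74}, 1--6.
\item Hauskrecht, M., \& Kveton, B. (2004). Linear program approximations for factored continuous-state Markov decision processes. In \emph{Advances in Neural Information Processing Systems 16}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association, 58}, 13--30.
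\item Kveton, B., Hauskrecht, M., \& Guestrin, C. (2006). Solving factored MDPs with hybrid state and action variables. \emph{Journal of Artificial Intelligence Research, 27}, 153--201. arXiv:1110.0028.
\item Lakshminarayanan, C., Bhatnagar, S., \& Szepesv\'ari, C. (2018). A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Transactions on Automatic Control, 63}. arXiv:1704.02544.
\item Li, S., Cire, A. A., Diamant, A., \& Sarhangian, V. (2026). Dual-based weight selection for approximate linear programming. arXiv:2608.24629.
\item Pakiman, P., Nadarajah, S., Soheili, N., \& Lin, Q. (2020). Self-guided approximate linear programs. arXiv:2001.02798.
\item Peled, R., Yadin, A., \& Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures and Algorithms, 38}. arXiv:0801.0059.
\item Petrik, M., \& Zilberstein, S. (2009). Constraint relaxation in approximate linear programs. In \emph{International Conference on Machine Learning}.
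\item Petrik, M., \& Zilberstein, S. (2010). Global optimization for value function approximation. arXiv:1006.2743.
\item Puterman, M. L. (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.
\item Schweitzer, P. J., \& Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. \emph{Journal of Mathematical Analysis and Applications, 110}, 568--582.
\item Shariff, R., \& Szepesv\'ari, C. (2020). Efficient planning in large MDPs with weak linear function approximation. In \emph{Advances in Neural Information Processing Systems 33}. arXiv:2007.06184.
\item Wang, Y., O'Donoghue, B., \& Boyd, S. (2015). Approximate dynamic programming via iterated Bellman inequalities. \emph{International Journal of Robust and Nonlinear Control, 25}, 1472--1496.
\item Williams, R. J., \& Baird, L. C. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report NU-CCS-93-14, Northeastern University.
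\end{list}

\end{document}
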